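# Counting the Facets Needed to Approach the Disjunctive Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balas and Kazachkov showed that $n$ facet-defining simple $\mathcal V$-polyhedral cuts (VPCs) recover the bound of a disjunction in $\mathbb R^n$. We study how far this count can be reduced on corner relaxations, where the linear relaxation is a simplicial cone. For a branch-and-bound tree of depth $k$, one facet of the exact disjunctive hull closes at least $1/k$ of the gap to the disjunctive bound, and $O(k\varepsilon^{-3}\log n)$ facets close a $1-\varepsilon$ fraction. The first guarantee is tight, and for fixed $\varepsilon$ the second is tight up to the logarithm. Both are existence results, proved by a fixed-point argument. Simple VPCs have no such guarantee. We give instances with three integer variables in which, for every tree that branches on variables, any $q$ facet-defining simple VPCs close at most $48q/(n-3)$ of the integrality gap. In the same instances, one facet of an exact disjunctive hull closes a third of the gap. The instances have polynomial encoding length and exponentially large coefficients.

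## 1 Introduction

This paper asks how many facet-defining cuts are needed to carry the bound of a partial branch-and-bound tree back to the root. The objective cut does this by itself, but it creates dual degeneracy. Cut generators instead return basic solutions of a linear program, and they limit how many are added.

Balas and Kazachkov [2] relax each leaf of the tree to its optimal basis cone and generate facets of the convex hull of these cones. These *simple VPCs* avoid the row generation used in earlier work [10, 12]. The relaxation preserves the bound of the tree, and $n$ of its facets attain that bound [2, Proposition 10]. In the experiments of [2], however, the cuts fall further short of the bound as the tree grows. The limit on the number of cuts is suggested there as one cause.

We examine the question on corner relaxations, the usual model for multirow cuts. The exact disjunctive hull and its simple relaxation have the same optimal value, but they need very different numbers of facets. For trees that branch on at most $k\ge3$ distinct variables along each path, with $k\le n$, the worst cases are as follows.

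| Facets of | Gap closed by the best facet | Facets needed for 99% of the gap |
|---|---|---|
| the disjunctive hull | $1/k$ | $\Omega(k)$ and $O(k\log n)$ |
| the simple relaxation | $\Theta(1/n)$ | $\Theta(n)$ |

The example behind the second row defeats every variable-branching tree, every choice of optimal bases, and every rule for selecting facets. It still applies if basis cones are tightened to tangent cones. The argument behind the first row also shows that, for every objective, one facet of Gomory's corner polyhedron [7] over a group $G$ closes at least $1/\log_2|G|$ of the corner gap.

Earlier comparisons of cut strength concern closures of whole families [3, 6]. The closest in spirit is the "one-for-all" theorem of Averkov, Basu, and Paat [1]. Roughly, if a family of intersection cuts approximates a given cut for all tableaux, then one member of the family already does so. That theorem does not produce a facet of a given instance.

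Our main tool, Theorem 4, finds a vertex of a sparse covering polyhedron below a small multiple of any feasible point. For 0/1 matrices, the factor $k$ follows from Hochbaum's threshold rounding [8], because minimal covers are vertices. For general coefficients, rounding need not give a vertex, and we use a fixed point instead. Selecting a vertex in this way is in the spirit of Scarf [14]. The passage from one facet to several is the standard potential argument for fractional packing [13, 15]. To our knowledge, Theorems 4, 5, and 8 are new.

**Paper organization.** Section 2 proves the guarantees for the disjunctive hull and shows their limits. Section 3 gives the lower bound for simple VPCs. Section 4 lists open problems.

**Notation.** We work in the nonbasic space. Unless stated otherwise, the instance is a *corner instance*:
$$P=\mathbb R^n_+,\qquad P_I=\{x\in P: z:=f+Rx\in\mathbb Z^m\}\neq\emptyset .$$
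Here $n\ge2$, the data are rational, and $f\notin\mathbb Z^m$. We minimize $c^\top x$ with $c\ge0$, so the linear relaxation has value zero.

A disjunction has finitely many nonempty terms $P^t=\{x\in P:D^tx\ge D^t_0\}$, $t\in\mathcal T$, whose union contains $P_I$ and excludes the origin. Its hull is $P_D=\operatorname{cl}\operatorname{conv}\bigcup_tP^t$. The *disjunctive bound* is $\Delta=\min\{c^\top x:x\in P_D\}$.

Let $p^t$ minimize $c^\top x$ over $P^t$. A *local cone* $C^t$ is defined by any subset of the inequalities of $P^t$ that are tight at $p^t$. Given local cones, put
$$P_D^0=\operatorname{conv}\{p^t:t\in\mathcal T\}+\sum_{t\in\mathcal T}(C^t-p^t)\ \supseteq\ P_D .$$
An *optimal basis cone* uses $n$ linearly independent inequalities under which $p^t$ stays optimal. With this choice, $P_D^0$ is the simple point-ray hull of [2].

If $x\in P_I$, then $x+\lambda e_j\in P_I$ whenever $\lambda$ is a positive multiple of a common denominator of $R$. So every closed convex set containing $P_I$ has $\mathbb R^n_+$ in its recession cone. In particular, a valid inequality for $P_I$ is either implied by $x\ge0$ or can be written as $\alpha^\top x\ge1$ with $\alpha\ge0$. We call such an $\alpha$ a *cut*. For a finite set $S$ of cuts, let
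$$v(S)=\min\{c^\top x: x\ge0,\ \alpha^\top x\ge1\text{ for all }\alpha\in S\}.$$

## 2 Few facets of the disjunctive hull suffice

We begin with three elementary facts about $v$.

**Proposition 1.** *Let $S=\{\alpha^1,\dots,\alpha^q\}$ be a list of cuts.*

*(a) For a single cut, $v(\alpha)=\min\{c_j/\alpha_j:\alpha_j>0\}$.*

*(b) $v(S)\le\sum_iv(\alpha^i)$.*

*(c) If $\frac1q\sum_i\alpha^i\le\rho c$, then $v(S)\ge1/\rho$.*

*Proof.* Part (a) is a continuous knapsack problem. For (b), add up optimal solutions for the individual cuts. All vectors involved are nonnegative, so the sum satisfies every cut. For (c), average the cuts. ∎

### 2.1 Sparse point-ray collections

**Definition 2.** A polyhedron $Q$ is *$k$-sparse* if $Q=\operatorname{conv}(\mathcal P)+\mathbb R^n_+$ for a finite nonempty set $\mathcal P\subseteq\mathbb R^n_+\setminus\{0\}$ whose points have at most $k$ nonzero entries each.

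**Proposition 3.**

*(a) $P_D$ is $k$-sparse for $k=\max_t\operatorname{rank}D^t$.*

*(b) $\operatorname{conv}(P_I)$ is $m$-sparse.*

*(c) If nonempty, $\operatorname{conv}(P_I\cap\mathbb Z^n)$ is $\lfloor\log_2|G|\rfloor$-sparse, where $G$ is the group generated by the columns of $R$ modulo $\mathbb Z^m$.*

*Proof.* All three sets are polyhedra, the last two by Meyer's theorem that rational mixed-integer hulls are polyhedra [11]. Each has recession cone $\mathbb R^n_+$. It remains to bound the support $J$ of a vertex $p$.

In (a), $p$ is a vertex of some $P^t$, so the columns of $D^t$ indexed by $J$ are linearly independent. In (b), $p$ is a vertex of $\{x\ge0:Rx=Rp\}\subseteq P_I$, so the same holds for $R$.

Part (c) is due to Gomory [7]. If $2^{|J|}>|G|$, then two distinct subsets of $J$ have the same column sum in $G$. Let $u$ be the difference of their incidence vectors. Both $p+u$ and $p-u$ are feasible, a contradiction. ∎

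For a tree that branches on variables, the rank in (a) is at most the number of distinct variables branched on along a path. In particular, it is at most the depth.

### 2.2 Basic solutions with small coefficients

Let $Q$ be $k$-sparse, and let $A$ have the points of $\mathcal P$ as rows. The normalized point-ray linear program of [2] for $Q$ has feasible region
$$K=\{\alpha\ge0:A\alpha\ge\mathbf 1\}.$$
Every vertex $\alpha$ of $K$ gives a facet $\alpha^\top x\ge1$ of $Q$; see [5] or [2, Theorem 1].

**Theorem 4.** *Let $A\ge0$ have at most $k$ nonzero entries per row. Let $g\in K$, let $0<\theta\le1/k$, and let $w\in\mathbb R^n$ be strictly positive. Then $K$ has a vertex $\alpha$ with*
$$\alpha\le g/\theta\qquad\text{and}\qquad w^\top\alpha\le\frac{w^\top g}{1-(k-1)\theta}.\tag{1}$$

*Proof.* Write $A=H+L$, where $H$ keeps the entries with $A_{ij}g_j\ge\theta$ and $L$ keeps the others. Since $Ag\ge\mathbf 1$, every row of $H$ is nonzero. Each row of $L$ therefore has at most $k-1$ nonzero entries. It follows that $Hg\ge\gamma\mathbf 1$, where $\gamma=1-(k-1)\theta>0$.

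For $\beta\in\mathbb R^n_+$, let $\Phi(\beta)$ be the set of optimal solutions of
$$\min\{w^\top\alpha:\alpha\ge0,\ H\alpha\ge\mathbf 1-L\beta\}.\tag{2}$$
The point $g/\gamma$ is feasible. So $\Phi(\beta)$ is nonempty and convex, and its elements satisfy the second inequality of (1).

They also satisfy the first. Suppose $\alpha\in\Phi(\beta)$ and $\alpha_j>0$. Since $w_j>0$, some row $i$ with $H_{ij}>0$ is tight. Then $H_{ij}\alpha_j\le1$, so $\alpha_j\le g_j/\theta$.

The dual of (2) maximizes $y^\top(\mathbf 1-L\beta)$ over $Y=\{y\ge0:H^\top y\le w\}$. This is a polytope that does not depend on $\beta$. Hence the optimal value is continuous in $\beta$, and $\Phi$ has a closed graph.

Kakutani's theorem [9] states that a correspondence from a nonempty compact convex subset of $\mathbb R^n$ to itself has a fixed point if it has nonempty convex values and a closed graph. Applied on the box $[0,g/\theta]$, it gives $\alpha^*\in\Phi(\alpha^*)$. Feasibility in (2) shows that $\alpha^*\in K$.

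Let $y$ be an optimal dual solution for $\beta=\alpha^*$, and consider the face
$$F=\{\alpha\in K:\ y^\top(A\alpha-\mathbf 1)=0,\ \ (w-H^\top y)^\top\alpha=0\}.$$
By complementary slackness, $\alpha^*\in F$. Conversely, any $\alpha\in F$ is feasible for (2) with $\beta=\alpha$, and it is complementary to $y\in Y$ in that program. Thus $\alpha\in\Phi(\alpha)$, and so every point of $F$ satisfies (1). Since $K$ is pointed, the nonempty face $F$ contains a vertex of $K$. ∎

### 2.3 Gap closed by few facets

**Theorem 5.** *Let $Q$ be $k$-sparse, let $c\ge0$, and suppose $\Delta_Q:=\min\{c^\top x:x\in Q\}>0$.*

*(a) Some facet $\alpha^\top x\ge1$ of $Q$ has $v(\alpha)\ge\Delta_Q/k$.*

*(b) For $0<\varepsilon<1$, some set $S$ of at most $q=\lceil27k\varepsilon^{-3}\ln n\rceil$ facets of $Q$ has $v(S)\ge(1-\varepsilon)\Delta_Q$.*

*Proof.* The vector $g=c/\Delta_Q$ lies in $K$. Theorem 4 with $\theta=1/k$ gives a vertex $\alpha\le kg$, which proves (a).

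For (b), put $\eta=\varepsilon/3$, $\theta=\eta/k$, and $J=\{j:g_j>0\}$. We choose vertices $\alpha^1,\dots,\alpha^q$ in turn. For $j\in J$, define
$$\omega^i_j=(1+\eta)^{\theta(\alpha^1_j+\dots+\alpha^i_j)/g_j},\qquad\Psi_i=\sum_{j\in J}\omega^i_j .$$
Obtain $\alpha^i$ from Theorem 4 with $w_j=\omega_j^{i-1}/g_j$ on $J$ and $w_j=1$ elsewhere. Then $w^\top g=\Psi_{i-1}$, and $\alpha^i$ vanishes outside $J$.

Each exponent increases by $\theta\alpha^i_j/g_j\in[0,1]$, and $(1+\eta)^u\le1+\eta u$ for $u\in[0,1]$. Therefore
$$\Psi_i\le\Psi_{i-1}+\eta\theta\,w^\top\alpha^i\le\Psi_{i-1}\Big(1+\frac{\eta\theta}{1-\eta}\Big).$$
As $\Psi_0\le n$, we get $\ln\omega^q_j\le\ln n+q\eta\theta/(1-\eta)$. Using $\ln(1+\eta)\ge\eta/(1+\eta)$ and the value of $q$,
$$\frac1{qg_j}\sum_{i=1}^q\alpha^i_j\le(1+\eta)\Big(\frac{\ln n}{q\eta\theta}+\frac1{1-\eta}\Big)\le\frac{(1+\eta)^2}{1-\eta}\le\frac1{(1-\eta)^3}\le\frac1{1-\varepsilon}.$$
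Proposition 1(c) completes the proof. ∎

Together with Proposition 3, this gives the following.

**Corollary 6.** *For a corner instance and any objective $c\ge0$:*

- *one facet of the hull of a depth-$k$ tree attains at least $1/k$ of the disjunctive bound;*
- *one facet of $\operatorname{conv}(P_I)$ attains at least $1/m$ of the minimum over $P_I$;*
- *if $P_I\cap\mathbb Z^n\ne\emptyset$, one facet of its convex hull attains at least $1/\log_2|G|$ of the minimum over that set.*

### 2.4 Limits of the guarantee

The dependence on $k$ cannot be improved, and the restriction to corner instances cannot be dropped.

**Proposition 7.**

*(a) For every $k\ge2$, there is a corner instance with $m=k$ and $|G|=2^k$, and a tree of depth $k$, for which the three hulls of Corollary 6 coincide and any $q$ facets attain at most $q/k$ of the bound.*

*(b) For general $P\subseteq\mathbb R^n$ and a split disjunction with a positive gap, $n-1$ facets of $P_D$ may be needed to improve the linear programming bound at all.*

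*Proof.* For (a), let $z_i=(1+x_i)/2$ for $i\in[k]$, and let $c=\mathbf 1$. Branch on $z_i\le0$ or $z_i\ge1$ for each $i$. All three hulls equal $\{x:x\ge\mathbf 1\}$.

For (b), minimize $\sum_iy_i$ over the points $(y,z)\in\mathbb R^{n-1}\times[0,1]$ with
$$y_i\ge-z,\qquad y_i\ge z-1,\qquad\textstyle\sum_iy_i\ge-1/2 .$$
The split on $z$ gives $P_D=\mathbb R^{n-1}_+\times[0,1]$ and raises the bound from $-1/2$ to $0$. If the facet $y_i\ge0$ is omitted, the point $(-e_i/2,1/2)$ remains feasible. ∎

For general $P$, Theorem 5 still applies to a relaxation of $P_D$. Work in the nonbasic space and assume $\Delta>0$. Suppose each optimal basis cone $C^t$ uses at most $k$ inequalities other than $x_j\ge0$, as happens when each leaf is within $k$ pivots of the root. Let $\mathcal P$ collect the vertices of the sets $C^t\cap\mathbb R^n_+$. Then $\operatorname{conv}(\mathcal P)+\mathbb R^n_+$ is $k$-sparse, contains $P_D$, and has minimum $\Delta$. The next section shows that the intersection with $\mathbb R^n_+$ is essential.

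## 3 Simple VPCs need linearly many facets

A *box disjunction* is one whose terms are defined by integer bounds on the variables $z_i$. The nonempty leaves of any tree that branches on variables form a box disjunction.

**Theorem 8.** *For every odd $n\ge9$, there is a corner instance with three integer variables, encoding length polynomial in $n$, and optimal value $\Delta^*>0$, such that the following hold.*

*(a) Some variable-branching tree with $O(n^2)$ leaves has disjunctive bound $\Delta^*$. One facet of its hull $P_D$ attains at least $\Delta^*/3$, and $O(\varepsilon^{-3}\log n)$ facets attain at least $(1-\varepsilon)\Delta^*$.*

*(b) Take any box disjunction and any local cones. If a cut $\alpha$ is valid for $P_D^0$ and defines a nonempty face of dimension $n-s$, then*
$$v(\alpha)\le\frac{16(s+2)}{n-3}\,\Delta^*.$$

*(c) Any $q$ facet-defining simple VPCs from box disjunctions attain at most $48q\Delta^*/(n-3)$, even if each comes from a different disjunction.*

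The order $1/n$ is best possible. For any disjunction, at most $n$ facet-defining simple VPCs attain $\Delta$ [2, Proposition 10]. By Proposition 1(b), one of them attains at least $\Delta/n$.

The proof describes a cut by a sequence of $n$ slopes. A disjunction with a useful bound must isolate certain integer points, and the cones at those points force the slopes to be sorted. The large slopes of a facet then take at most three values, while those of the objective range over $\Theta(n)$ scales.

### 3.1 The instance

Write $n=2M+1$, so $M\ge4$. Put $\tau=1/(4M^2)$ and $N=2^M/\tau$. Define $h_{-1}=h_0=0$ and
$$h_1=1+2\tau,\qquad h_{2i}=\tau(1-2^{-i}),\qquad h_{2i+1}=1+\frac1{M-i+1/2}\qquad(i\in[M]).$$
Let $\bar h=h_{2M}<\tau$ and $d_j=h_j-h_{j-2}$. Then $d_{2i}=\tau2^{-i}$, and $d_{2i+1}=1/((M-i+1)^2-1/4)$ for $i\ge2$. Consequently,
$$d_j\ge1/N\ \ (j\text{ even}),\qquad d_j\ge1/M^2\ \ (j\text{ odd}),\qquad d_3\le2/M,\qquad d_5\le d_7\le\dots\le d_n.\tag{3}$$

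Consider the linear forms
$$U(x)=\sum_{j\text{ even}}x_j,\qquad V(x)=\sum_{j\text{ odd}}x_j,\qquad W(x)=\sum_jh_jx_j .$$
The integer variables are $z_1=(U-1)/N$, $z_2=V$, and $z_3=W-\bar h$. Note that $e_{2M}\in P_I$.

Define the *loads* of a point $x$, their tails, and the *slopes* of a vector $\alpha$ by
$$\xi_j(x)=d_j(x_j+x_{j+2}+\cdots),\qquad\Xi_j=\xi_j+\xi_{j+1}+\dots+\xi_n,\qquad\pi_j(\alpha)=\frac{\alpha_j-\alpha_{j-2}}{d_j},$$
where $\alpha_{-1}=\alpha_0=0$. Summation by parts gives
$$\alpha^\top x=\sum_j\pi_j(\alpha)\,\xi_j(x),\qquad W=\sum_j\xi_j,\qquad V=\xi_1/d_1,\qquad U=\xi_2/d_2 .$$
Let $u^j=(e_j-e_{j-2})/d_j$, with $e_{-1}=e_0=0$. This direction increases $\xi_j$ by one and leaves the other loads unchanged. Hence the loads are linear coordinates on $\mathbb R^n$, and $\alpha^\top u^j=\pi_j(\alpha)$.

The objective $c$ is specified by its slopes, which are positive and strictly increasing:
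$$\pi_1(c)=\frac1M,\qquad\pi_2(c)=\frac2M,\qquad\pi_3(c)=2M,$$
$$\pi_{2i}(c)=\frac{2^i}\tau,\qquad\pi_{2i+1}(c)=\frac32\cdot\frac{2^i}\tau\qquad(2\le i\le M).$$
Thus $c_{2M}=M-1+\tau/M$. By (3), $c_3\le5\le6d_j/\tau$ for every odd $j$. Hence, for $i\in[M]$,
$$c_{2i+1}\le c_3+(3\cdot2^i-6)\,\frac{d_{2i+1}}\tau\le3\cdot2^i\,\frac{d_{2i+1}}\tau .\tag{4}$$

**Proposition 9.** *The optimal value is $\Delta^*=c_{2M}>(n-3)/2$. It is the disjunctive bound of a variable-branching tree with $O(M^2)$ leaves.*

*Proof.* First branch on $z_1$. If $z_1\ge1$, then $c^\top x\ge\pi_2(c)d_2N=2^M/M\ge M$. On the side $U\le1$, branch on $z_2$ into the following cases.

- *$V\ge M^2$.* Here $c^\top x\ge\pi_1(c)d_1M^2\ge M$.
- *$V=\ell$ with $1\le\ell<M^2$.* Here $W\ge\ell h_1>\ell+\bar h$, so the branch $z_3\le\ell$ is empty. On the branch $z_3\ge\ell+1$, we have $\Xi_3=W-\xi_1-\xi_2\ge1-2\ell\tau\ge1/2$. Hence $c^\top x\ge\pi_3(c)/2=M$.
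- *$V\le0$.* The branch $z_3\le-1$ is empty. The branch $z_3\ge0$ contains only $e_{2M}$, because $W\le\bar hU\le\bar h$, with equality throughout only at that point.

Since $e_{2M}\in P_I$ and $c_{2M}<M$, the claim follows. ∎

### 3.2 Optimal solutions within a term

A *slice* is a set of the form
$$\{x\ge0:\ \underline U\le U\le\overline U,\ \ \underline V\le V\le\overline V,\ \ \underline W\le W\le\overline W\},$$
where the bounds are arbitrary real numbers or infinite. Every term of a box disjunction is a slice. On a slice, the load $\xi_i$ is at most the *capacity* $\kappa_i$, defined as $d_i\overline V$ for odd $i$ and $d_i\overline U$ for even $i$.

Say that $\alpha$ has a *step at $j$* if $j\ge3$ and $\pi_l(\alpha)>\max\{0,\pi_i(\alpha)\}$ whenever $i<j\le l$.

**Proposition 10.** *Suppose $\alpha$ has a step at $j$ and $x$ minimizes $\alpha^\top x$ over a slice. If $\Xi_j(x)>0$, then $W(x)=\underline W$ and $\xi_i(x)=\kappa_i$ for all $i<j$. In all cases,*
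$$\Xi_j(x)=\max\Big\{0,\ \underline W-\sum_{i<j}\kappa_i\Big\}.\tag{5}$$

*Proof.* If $\Xi_j(x)=0$, then $\underline W\le W(x)\le\sum_{i<j}\kappa_i$, and (5) holds. Otherwise, choose $l\ge j$ with $x_l>0$.

A small move along $-u^l$ keeps $x\ge0$, leaves $U$ and $V$ unchanged, and lowers $W$ and the cost. It must be infeasible, so $W(x)=\underline W$.

Now suppose $\xi_i(x)<\kappa_i$ for some $i<j$, and take the least such $i$. If $i\le2$, the corresponding upper bound on $V$ or $U$ is slack. If $i\ge3$, then $\xi_{i-2}(x)=\kappa_{i-2}$, so
$$x_{i-2}=\xi_{i-2}(x)/d_{i-2}-\xi_i(x)/d_i>0 .$$
In both cases, a small move along $u^i-u^l$ is feasible and lowers the cost, a contradiction. This proves the first claim, and (5) follows. ∎

### 3.3 A strong disjunction sorts the slopes

**Proposition 11.** *Suppose a box disjunction has $\Delta>3$. For any local cones, every cut $\alpha$ valid for $P_D^0$ satisfies $\pi_3(\alpha)\le\pi_4(\alpha)\le\dots\le\pi_n(\alpha)$.*

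*Proof.* Fix $i\in[M]$, and put $j=2i+1$ and $\ell=M+1-i$. The definition of $h$ gives
$$\ell h_{j-2}<\ell+1\le\ell+1+\bar h-h_{j-1}<\ell+1+\frac1{2\ell-1}=\ell h_j .$$
So there is a point $y\ge0$ with support exactly $\{j-2,j-1,j\}$ and
$$U(y)=1,\qquad V(y)=\ell,\qquad W(y)=\ell+1+\bar h .$$
It lies in $P_I$, and hence in some term $P^t$.

We claim that this term has $\overline U=1$, $\overline V=\ell$, and $\underline W=W(y)$. Let $b=\ell e_1+e_2$. This point agrees with $y$ on $U$ and $V$, and
$$\sigma:=W(y)-W(b)=1+\bar h-h_2-2\ell\tau\in(0,1).$$
The bounds on $z$ are integers. If the claim fails, one of the following therefore holds:

- $\underline W\le W(y)-1$, and then $b\in P^t$;
- $\overline V\ge\ell+1$, and then $b+(\sigma/h_1)e_1\in P^t$;
- $\overline U\ge1+N$, and then $b+(\sigma/h_2)e_2\in P^t$, since $1/h_2\le N$.

Each of these points is supported on $\{1,2\}$ and has $W\le M+2$. Its cost is at most $2(M+2)/M\le3$, which contradicts $\Delta>3$. This proves the claim.

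Consequently, the loads of $y$ are at capacity below index $j$ and zero above it, and $0<\xi_j(y)<\kappa_j$. The objective $c$ has a step at every index from $3$ to $n$. Proposition 10, applied at $j$ and also at $j+1$ if $j<n$, shows that every minimizer of $c^\top x$ over $P^t$ has the same loads as $y$. Thus $p^t=y$.

Consider the direction $u^{j+1}-u^j$ if $j<n$, and the direction $u^j-u^{j-1}$ if $j\ge5$. Both preserve $U$, $V$, and $W$, and their negative entries lie in the support of $y$. They are feasible directions at $y$, so they belong to $C^t-p^t$. Validity of $\alpha$ gives $\pi_{j+1}(\alpha)\ge\pi_j(\alpha)$ and $\pi_j(\alpha)\ge\pi_{j-1}(\alpha)$, respectively. Letting $j$ range over $3,5,\dots,n$ gives the whole chain. ∎

### 3.4 High-dimensional faces give weak cuts

*Proof of Theorem 8.* Part (a) follows from Proposition 9, Proposition 3(a), and Theorem 5 with $k=3$. The hull $P_D^0$ is full dimensional, so (c) follows from (b) with $s=1$ and Proposition 1(b). For (b), Proposition 9 shows that it suffices to prove $v(\alpha)\le8(s+2)$.

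Write $\pi_j=\pi_j(\alpha)$. If $\Delta\le3$, then $v(\alpha)\le3$. If $\pi_i>M^2$ for some $i\le2$, then $v(\alpha)\le c_i/\alpha_i=\pi_i(c)/\pi_i<1$. By Proposition 11, we may therefore assume that
$$\pi_1,\pi_2\le M^2\qquad\text{and}\qquad\pi_3\le\dots\le\pi_n .$$
Since $e_{2M}\in P_I$,
$$1\le\alpha_{2M}=\sum_{i=1}^M\pi_{2i}\,\tau2^{-i}.\tag{6}$$
Slopes that are at most $M^2$ contribute at most $M^2\tau=1/4$ to this sum. So there is a first index $j_0$ with $\pi_{j_0}>M^2$, and $j_0\ge3$. Put
$$J=\{j\ge j_0+2:\pi_j>\pi_{j-1}\}.$$
The cut has a step at every $j\in J$. We show that $|J|\le s$ by examining the rays and points that are tight for the cut. Fix $j\in J$.

*Tight rays.* Let $r\in C^t-p^t$ satisfy $\alpha^\top r=0$. We show that $\Xi_j(r)=0$.

The cone $C^t$ is defined by inequalities $x_i\ge0$ for $i$ in some set $I$, together with some bounds on $U$, $V$, and $W$. Let $\tilde p$ equal $0$ on $I$ and $1$ elsewhere. Let $\tilde P$ be the slice given by just those bounds, with their right-hand sides moved to be tight at $\tilde p$.

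Then $\tilde P\subseteq\tilde p+(C^t-p^t)$, so $\tilde p$ minimizes $\alpha^\top x$ over $\tilde P$. For small $\lambda>0$, the point $\tilde p+\lambda r$ lies in $\tilde P$ and is also a minimizer. By (5), $\Xi_j$ has the same value at both points, so $\Xi_j(r)=0$.

*Tight points.* Let $\alpha^\top p^t=1$ and $\Xi_j(p^t)>0$. We show that $p^t=e_{2M}$.

The point $p^t$ minimizes $\alpha^\top x$ over $P^t$. By Proposition 10, $W(p^t)=\underline W$ and $\xi_i(p^t)=\kappa_i$ for $i\in\{j_0,j_0+1\}$. For these $i$, nonnegativity of $\alpha$ and positivity of the later slopes give $\pi_id_i\le\alpha_i\le\alpha_{i+2}\le\cdots$. Hence
$$1=\alpha^\top p^t\ge\pi_id_i\,(p^t_i+p^t_{i+2}+\cdots)=\pi_i\kappa_i,$$
and so $\kappa_i<1/M^2$.

One of the two indices is odd and the other is even. By (3), $\overline V<1$ and $\overline U<N$. Since the bounds on $z$ are integers, $\overline V=0$ and $\overline U=1$. Therefore $0<W(p^t)\le\bar h$. As $W(p^t)=\underline W\in\bar h+\mathbb Z$, we get $W(p^t)=\bar h$, which forces $p^t=e_{2M}$.

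*Counting the steps.* The forms $\Xi_j$, $j\in J$, are linearly independent. Their linear combinations that vanish at $e_{2M}$ form a space of dimension at least $|J|-1$. Each such combination vanishes on all tight points and rays, and hence on the face defined by $\alpha$.

That face has dimension $n-s$ and lies in the hyperplane $\alpha^\top x=1$, so its linear span has dimension $n-s+1$. Thus $|J|-1\le s-1$.

*Bounding the value.* The indices $j_0,\dots,n$ now split into at most $s+2$ intervals, on each of which the slope is constant. By (6), one interval contributes at least $3/(4(s+2))$ to the sum. Let $j$ be its first index, and put $i=\lfloor j/2\rfloor\in[M]$. The interval contributes at most $2\tau2^{-i}\pi_j$, so
$$\pi_j\ge\frac{3\cdot2^i}{8(s+2)\tau}.$$
Since $j\le2i+1\le n$ and $\alpha\ge0$, we have $\alpha_{2i+1}\ge\pi_{2i+1}d_{2i+1}\ge\pi_jd_{2i+1}$. Proposition 1(a) and (4) give
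$$v(\alpha)\le\frac{c_{2i+1}}{\alpha_{2i+1}}\le8(s+2).\qquad∎$$

## 4 Conclusion & open problems

Replacing the terms of a disjunction by their optimal basis cones preserves the disjunctive bound, but it can raise the number of facets needed to approach that bound from $O(\log n)$ to $\Omega(n)$. In the worst case, the count $n$ of [2] is optimal up to a constant for one round of simple VPCs. This holds with three integer variables and for any fixed positive fraction of the gap. Restoring the nonnegativity constraints that the cones discard brings back the guarantees of Theorem 5, at the price of a larger point-ray collection.

Three questions remain open.

1. Can the vertex of Theorem 4 be found in polynomial time?
2. Is the factor $\log n$ in Theorem 5(b) necessary?
3. Does a comparable lower bound for simple VPCs hold with a fixed number of integer variables and polynomially bounded data? The instances of Section 3 use exponentially large coefficients.
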